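\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Faithful user similarity from low-rank recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a normalized nonnegative model every user is a probability distribution over stereotypes. Stark~\cite{stark2015} proposed to compare users through the total variational distance of these distributions, because that distance says how well a hypothetical item could tell them apart. We ask whether it can also say how well the \emph{actual} items tell them apart. The model of minimal dimension can overstate this by an arbitrarily large factor, even when it is unique. Our main theorem shows that low rank always allows a repair. Every table of rating probabilities of rank $r$ is reproduced exactly by a normalized nonnegative model in which all user-user distances are correct up to a factor $O(r^5\log r)$. This factor does not depend on the numbers of users, items or ratings, nor on how close the probabilities come to zero. A polynomial dependence on $r$ is necessary, and a model with factor $O(r^6)$ can be computed in randomized polynomial time. Without a bound on the rank, the optimal factor for $U$ users and $Z\le\sqrt U$ ratings is $\Theta(Z\log U)$. As a consequence of the main theorem, every finite-dimensional quantum system has an exact hidden-variable model that is Lipschitz from trace distance to total variational distance.
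\end{abstract}

\section{Introduction}

A recommender system is often asked for more than recommendations. Its internal description of the users serves to find neighbors, to form groups and to suggest partners. All of these uses take for granted that users who are far apart in the description behave differently, and that users who are close behave alike. We call a description with this property \emph{faithful}.

Accurate predictions do not imply faithfulness. Stark~\cite{stark2015} pointed out that the user vectors of a matrix factorization can be stretched at will without affecting a single prediction. His remedy was to work with \emph{normalized nonnegative models}~\cite{stark2016}, where users are mixtures of stereotypes. He supported it with two arguments: the constraints of these models can force uniqueness, and the total variational distance between two mixtures is the optimal bias in a guessing game. The optimal strategy in that game, however, uses a hypothetical item. Nothing like it needs to exist in the catalog.

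Can one model be exact, interpretable as a mixture of stereotypes, and faithful to the items that do exist? The obstacle is nonnegativity. If a user never gives some rating, then none of her stereotypes may give it. Small probabilities therefore limit how many stereotypes similar users can share, and they do so at every scale at once. For general data the losses from different scales add up without bound. We prove that for data of low rank they do not. Thus the predictions of \emph{any} low-rank model of rating probabilities can be rewritten, without changing one of them, as a normalized nonnegative model that is faithful up to a factor polynomial in the rank.

Section~\ref{sec:model} defines the \emph{distortion} of a model, and section~\ref{sec:minimal} shows that neither minimality nor uniqueness controls it. Section~\ref{sec:main} states the main theorem. We then prove lower bounds and settle the case of unrestricted rank (section~\ref{sec:rank}), turn the construction into an efficient algorithm (section~\ref{sec:complexity}), and draw a consequence for hidden-variable models (section~\ref{sec:hidden}). The proofs are in the appendices.

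\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)^T$. The Euclidean norm is $|v|$, its closed unit ball is $B$, and $\|v\|_1,\|v\|_\infty$ have their usual meaning. The entrywise positive and negative parts of $v$ are $v^+$ and $v^-$. The total variational distance is $\delta(\vec p,\vec q)=\frac12\|\vec p-\vec q\|_1=1-\sum_j\min\{p_j,q_j\}$. There are $U$ users, $I$ items and $Z$ possible ratings. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Normalized nonnegative models}\label{sec:model}

A \emph{table} $P$ lists the probabilities $P_{uiz}$ that user $u$ gives rating $z$ to item $i$. Hence $\vec P_{ui}=(P_{uiz})_{z\in[Z]}$ is a distribution for all $u,i$. The \emph{rank} of the table is its rank as a $U\times IZ$ matrix. A normalized nonnegative model (NNM) of dimension $D$ for $P$ consists of distributions $\vec p_u\in\R^D_+$ and vectors $\vec E_{iz}\in\R^D_+$ such that
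\[
\sum_z \vec E_{iz}=\mathbf 1 \qquad\text{and}\qquad \vec p_u^{\,T}\vec E_{iz}=P_{uiz}\qquad\text{for all }u,i,z.
\]
The $D$ coordinates are the \emph{stereotypes}. User $u$ \emph{uses} stereotype $j$ if $(\vec p_u)_j>0$.

Consider the following version of the game from~\cite{stark2015}, played for two users $u,v$.
\begin{enumerate}[itemsep=0pt]
\item The player names an item $i$ \emph{from the catalog}.
\item A referee secretly picks $u$ or $v$, each with probability $1/2$, and reports that user's rating of $i$.
\item The player guesses who was picked.
\end{enumerate}
The best winning probability is $\frac12(1+d(u,v))$, where
\[
d(u,v)=\max_{i\in[I]}\ \delta(\vec P_{ui},\vec P_{vi})
\]
is the \emph{observable distance}. It is determined by the table. Stochastic maps do not increase $\delta$, so $d(u,v)\le\delta(\vec p_u,\vec p_v)$ in every NNM. The \emph{distortion} of an NNM is the least $\kappa\in[1,\infty]$ such that
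\begin{equation}\label{eq:distortion}
d(u,v)\ \le\ \delta(\vec p_u,\vec p_v)\ \le\ \kappa\, d(u,v)\qquad\text{for all }u,v.
\end{equation}
We insist on a multiplicative guarantee because the search for neighbors is about small distances. Under~\eqref{eq:distortion}, a user's nearest neighbor in the model is a $\kappa$-approximate nearest neighbor in behavior.

Two elementary facts will be used repeatedly.
\begin{itemize}
\item \emph{Mixing.} Take finitely many NNMs for $P$, chosen with given probabilities. Concatenate their item vectors, and concatenate their user vectors weighted by those probabilities. The result is an NNM for $P$ whose distances $\delta(\vec p_u,\vec p_v)$ are the expected distances.
\item \emph{Exclusion.} Suppose that an item $i$ and users $u_1,\dots,u_Z$ satisfy $P_{u_z i z}=0$ for all $z$. Then no stereotype is used by all of these users, since it would have no rating left to give to $i$.
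\end{itemize}

\section{Limited interpretability of minimal models}\label{sec:minimal}

Take two users, two items and the ratings `like' and `dislike'. User $1$ likes item $1$ with a small probability $\varepsilon>0$ and never likes item $2$. For user $2$ the roles of the items are exchanged. The table has rank $2$, and $d(1,2)=\varepsilon$.

Each user needs a stereotype that the other does not use. Up to relabeling there is therefore exactly one NNM of the minimal dimension $2$, and it has $\vec p_1=(1,0)^T$ and $\vec p_2=(0,1)^T$. It declares two almost identical users to be opposites, and its distortion is $1/\varepsilon$. If we add a third stereotype that dislikes everything, we can take $\vec p_1=(\varepsilon,0,1-\varepsilon)^T$ and $\vec p_2=(0,\varepsilon,1-\varepsilon)^T$. Now the distortion is $1$. \emph{A model can thus be minimal and unique, and still be arbitrarily unfaithful.}

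The same table explains why we concentrate on users. For binary ratings, the item-item distance of~\cite{stark2015} is $\|\vec E_{1,\rm like}-\vec E_{2,\rm like}\|_\infty$. Each actual user distinguishes our two items only by $\varepsilon$. Yet every NNM satisfies
\[
2\varepsilon=(\vec p_1-\vec p_2)^T(\vec E_{1,\rm like}-\vec E_{2,\rm like})\le 2\,\delta(\vec p_1,\vec p_2)\,\|\vec E_{1,\rm like}-\vec E_{2,\rm like}\|_\infty .
\]
So one of the two distances is too large by a factor of at least $\varepsilon^{-1/2}$, and we have to choose. Faithfulness for items alone is trivial: make every user her own stereotype. Faithfulness for users is the real question.

\section{Faithful user similarity}\label{sec:main}

\begin{theorem}\label{thm:main}
Every table of rank $r\ge2$ has an NNM with distortion $O(r^5\log r)$ and dimension at most $UIZ+U^2$.
\end{theorem}

The predictions of a $D$-dimensional matrix factorization of rating probabilities, and in particular of a $D$-dimensional NNM, form a table of rank at most $D$. Theorem~\ref{thm:main} applies to all of them. The dimension in the theorem cannot be bounded in terms of $r$, even if we drop faithfulness. Indeed, take like-probabilities proportional to the slack matrix of a generic $U$-gon. This table has rank $3$, and all its nonnegative factorizations have dimension at least $\sqrt{2U}$~\cite{polygons}.

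We derive Theorem~\ref{thm:main} in appendix~\ref{app:main} from a statement in convex geometry. For a finite nonempty set $X\subset\R^n$ and a direction $\theta\in B$, the \emph{slack} of $x\in X$ is
\[
f_\theta(x)=\theta^Tx-\min_{y\in X}\theta^Ty .
\]

\begin{theorem}\label{thm:slack}
Let $X\subset\R^n$ be a finite set of diameter at most $1$. For some $D$ there are maps $g:X\to\R^D_+$ and $e:B\to[0,1]^D$ such that for all $x,y\in X$ and $\theta\in B$,
\[
f_\theta(x)=g(x)^Te(\theta),\qquad \|g(x)\|_1\le4\sqrt n,\qquad \|g(x)-g(y)\|_1\le O(n^4\log 2n)\,|x-y| .
\]
\end{theorem}

In words, the slacks of every polytope have a nonnegative factorization with one factor bounded and the other Lipschitz. The constant ignores the number of faces and the angles between them.

The proof is in appendix~\ref{app:slack}, and its idea is as follows. We partition $X$ at random at the scales $t=1,\frac12,\frac14,\dots$, and each point puts a mass of order $t$ on stereotypes that belong to its cell at scale $t$. A slack of size about $t$ is produced by the scales below $t$. Ordinary random partitions separate $x$ and $y$ at scale $t$ with probability about $|x-y|/t$. Every scale then costs $|x-y|$, and the total grows with the number of scales.

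To avoid this we follow the convex set of directions in which $x$ has slack at most $t$. It shrinks as $t$ decreases, and a volume count shows that it changes substantially at only a few scales. If it is stable at scale $t$ for two points of the same cell, then these points almost agree in all directions that still matter. We can therefore route the cell boundaries around the stable points. Each point pays mainly at its own few scales, although every scale may be expensive for somebody.

\section{The role of the rank}\label{sec:rank}

The next theorem shows that a polynomial dependence on the rank is unavoidable, even for binary ratings. The optimal distortion at rank $r$ is thus $r^{\Theta(1)}$.

\begin{theorem}\label{thm:lower}
Let $r\ge4$. There is a table of rank at most $r$ for which every NNM has distortion at least $(r-3)/4$. There is also a table of rank $r$ with $Z=2$ for which every NNM has distortion at least $0.4\lfloor\sqrt{r-1}\rfloor$.
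\end{theorem}

If the rank is unrestricted, the distortion grows with the population, and we can determine the rate.

\begin{theorem}\label{thm:general}
Let $U,Z\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every table has an NNM with distortion $O(Z\log U)$.
\item If $Z\le\sqrt U$, there is a table for which every NNM has distortion $\Omega(Z\log U)$.
\item For $U=2^L+1$ there is a table with $Z=2$ such that $d$ is the metric of equally spaced points on a line, and every NNM has distortion at least $L/2$.
\end{enumerate}
\end{theorem}

By (iii), Theorem~\ref{thm:main} is not a consequence of the users forming a low-dimensional metric space. The items have to be low-dimensional too. Theorems~\ref{thm:lower} and~\ref{thm:general} are proved in appendices~\ref{app:lower} and~\ref{app:general}.

\section{Computational complexity}\label{sec:complexity}

Finding an NNM of minimal dimension is \emph{NP}-hard~\cite{stark2015}. In appendix~\ref{app:algorithm} we show that finding a faithful one is not.

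\begin{theorem}\label{thm:algorithm}
There is a randomized polynomial-time algorithm that receives a table with rational entries and, with probability at least $0.99$, returns an NNM for it with rational entries and distortion $O(r^6)$. Here $r$ is the rank of the table, which need not be fixed.
\end{theorem}

\section{Relation to hidden-variable models}\label{sec:hidden}

Since the distortion in Theorem~\ref{thm:main} does not depend on the size of the table, it survives the passage to infinitely many users and items (appendix~\ref{app:infinite}).

\begin{corollary}\label{cor:infinite}
Let $S\subseteq\R^n$, and let $(F_i)$ be any family of affine maps, each sending $S$ to distributions on some finite set. There are a measure space, probability densities $p_x$ for $x\in S$, and measurable functions $E_{iz}\ge0$ with $\sum_zE_{iz}=1$, such that
\[
\int p_xE_{iz}=F_i(x)_z\qquad\text{and}\qquad \delta(p_x,p_y)\le O(n^5\log 2n)\,\sup_i\delta\bigl(F_i(x),F_i(y)\bigr).
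\]
\end{corollary}

If we read users as states and items as measurements, this is a hidden-variable (or \emph{ontological}) model of an arbitrary finite-dimensional probabilistic theory. For the density matrices on $\mathbb C^q$, $q\ge2$, and all POVMs with finitely many outcomes, we have $n=q^2-1$ and the supremum is the trace distance. We obtain a model that reproduces the Born rule exactly and satisfies
\[
\tfrac12\|\rho-\rho'\|_{\rm tr}\ \le\ \delta(p_\rho,p_{\rho'})\ \le\ O(q^{10}\log q)\,\|\rho-\rho'\|_{\rm tr}
\]
for all states, pure or mixed. The map $\rho\mapsto p_\rho$ is not affine, so there is no conflict with preparation contextuality~\cite{spekkens}.

\section{Related work}

NNMs and the use of $\delta$ as a similarity measure are due to Stark~\cite{stark2016,stark2015}. The arbitrariness of similarities in matrix factorization was later emphasized by Steck, Ekanadham and Kallus~\cite{steck}. A common response is to look for conditions that make the factors identifiable; see~\cite{bssmf} for a model close to NNMs. Section~\ref{sec:minimal} shows that identifiability and faithfulness are different goals. We know of no earlier upper bound on the distortion that depends on the rank alone.

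The closest work is in the foundations of quantum theory. For pure states of a qubit, the model of Kochen and Specker~\cite{ks} has distortion $1$. Chaturvedi and Saha~\cite{cs} made equality of hidden and observable distinguishability into a principle and showed that quantum theory violates it. In higher dimensions the overlaps $1-\delta$ must be smaller than their quantum counterparts, by factors that can be arbitrarily large~\cite{bclm,leifer,branciard}. This rules out a multiplicative guarantee for $1-\delta$, which is called Lipschitz continuity in~\cite{review}. Corollary~\ref{cor:infinite} shows that a multiplicative guarantee for $\delta$ itself is always possible. The exclusion argument behind our lower bounds comes from this literature~\cite{pbr,bclm}. On the positive side, there are models in every dimension in which some~\cite{ljbr} or all~\cite{abcl} nonorthogonal states overlap.

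Castellano, Sekatski and Brunner~\cite{csb} recently simulated every finite-dimensional probabilistic theory exactly with finite expected communication. They use nested partitions with geometrically decreasing weights. Our construction shares this skeleton, and Theorem~\ref{thm:general}(i) combines their decoder with the random trees of Fakcharoenphol, Rao and Talwar~\cite{frt}. Their hypothesis is a bound on covering numbers. By Theorem~\ref{thm:general}(iii), such a hypothesis cannot give bounded distortion.

Metric embedding theory~\cite{llr} produces vectors in $\ell_1$ with nearly the right distances, but it does not ask that the ratings can be recovered from them by stochastic maps. We borrow from it the use of expanders and of randomly shifted grids. Two further ingredients of appendix~\ref{app:slack} have known ancestors. Counting the scales at which a monotone quantity drops is the principle of quantitative stratification~\cite{cn}, and the greedy rank-one updates resemble online row sampling~\cite{cmp}. Nonnegative factorizations of slacks go back to Yannakakis~\cite{yannakakis}, where the quantity of interest is their dimension.

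\section{Conclusion}

We examined whether the total variational distance of an NNM can reflect observable behavior. A minimal model gives no such guarantee, and for general tables the best possible guarantee deteriorates with the number of users. For tables of low rank, exact predictions, mixtures of stereotypes and faithful similarities are compatible up to a factor polynomial in the rank, and a suitable model can be found efficiently. Two questions remain open. The optimal exponent of $r$ lies between $1$ and $5$, and we have not determined it. We also do not know whether a table with an NNM of dimension $D$ always has one whose dimension and distortion are both polynomial in $D$.

\appendix

\section{Proof of Theorem~\ref{thm:slack}}\label{app:slack}

The slack $f_\theta(x)=\max_{y\in X}\theta^T(x-y)$ is convex in $\theta$ and satisfies
\[
0\le f_\theta(x)\le|\theta|,\qquad f_\theta(x)-f_\theta(y)=\theta^T(x-y).
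\]
For $0<t\le1$ the set
\[
N(x,t)=\{\theta\in B: f_\theta(x)\le t\}
\]
is therefore compact and convex, contains $tB$, and grows with $t$. Put $t_k=2^{-k}$, and choose $L\ge1$ such that distinct points of $X$ have distance at least $t_L$. We use the constants
\[
\beta=\frac1{32n},\qquad K=8\sqrt n,\qquad \gamma=2^{-\nu},
\]
where $\nu$ is the least integer with $8K\gamma\le\beta$. Thus $1\le\nu=O(\log2n)$.

\subsection{The weight of a scale}

For integers $j\ge0$ let $V_j(x,t)=\vol\bigl(N(x,t)+4^{-j}B\bigr)$. We call $x$ \emph{$(k,j)$-stable} if
\[
V_j(x,\gamma4^{-j}t_k)\ \ge\ \tfrac34\,V_j(x,t_k).
\]
Set $w_k(x)=2^{-j}$, where $j\ge0$ is the least integer such that $j=k$ or $x$ is not $(k,j)$-stable.

\begin{lemma}\label{lem:budget}
For every $x\in X$ we have $\sum_{k\ge0}w_k(x)=O(n\log2n)$.
\end{lemma}

\begin{proof}
Fix $j$. The numbers $\phi_k=\log_2V_j(x,t_k)$ are nonincreasing. Their total decrease is at most $n(2j+1)$, because the bodies lie between $4^{-j}B$ and $2B$. Hence
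\[
\sum_{k\ge0}(\phi_k-\phi_{k+\nu+2j})\le n(2j+1)(\nu+2j).
\]
If $x$ is not $(k,j)$-stable, the $k$-th term exceeds $\log_2(4/3)>1/4$. This happens for at most $4n(2j+1)(\nu+2j)$ values of $k$. Therefore
\[
\sum_kw_k(x)\le\sum_k2^{-k}+\sum_j2^{-j}\,4n(2j+1)(\nu+2j)=O(n\nu).\qedhere
\]
\end{proof}

\subsection{Splitting one cell}

For a nonempty set $C\subseteq X$ and a level $k\ge0$, define
\[
N_k(C)=\bigcap_{x\in C}N(x,t_k),\qquad h_{k,C}(v)=\max_{\theta\in N_k(C)}|\theta^Tv| .
\]
Let $A$ be an invertible symmetric $n\times n$ matrix. We call $(C,A)$ \emph{admissible at level $k$} if
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $N(x,t_k/2)\subseteq N_k(C)$ for all $x\in C$,
\item $|A^{-1}\theta|\le2\sqrt n$ for all $\theta\in N_k(C)$,
\item $|Av|^2\le2\,h_{k,C}(v)\,|v|$ for all $v\in C-C$.
\end{enumerate}

\begin{lemma}\label{lem:stable}
If $(C,A)$ is admissible at level $k$, then for all $x,y\in C$,
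\[
|A(x-y)|\le K\max\{w_k(x),w_k(y)\}\,\bigl(\gamma t_k+|x-y|\bigr).
\]
\end{lemma}

\begin{proof}
Write $v=x-y$, and let $2^{-j}$ be the maximum in the statement. If $j=0$, the claim follows from (c) and $h_{k,C}(v)\le|v|$. Otherwise both points are $(k,j-1)$-stable. Put $s=4^{-(j-1)}$, $\tau=\gamma st_k$ and $W=N_k(C)+sB$. By (a),
\[
N(x,\tau)+sB\ \subseteq\ W\ \subseteq\ N(x,t_k)+sB .
\]
By stability the set on the left fills at least $3/4$ of the volume of $W$. The same holds for $y$. So
\[
W'=\bigl(N(x,\tau)+sB\bigr)\cap\bigl(N(y,\tau)+sB\bigr)
\]
fills at least half of $W$. Since slacks are nonnegative, $\theta^Tv=f_\theta(x)-f_\theta(y)$ is at most $\tau$ on $N(x,\tau)$ and at least $-\tau$ on $N(y,\tau)$. Consequently
\[
|\theta^Tv|\le a:=s(\gamma t_k+|v|)\qquad\text{for all }\theta\in W'.
\]

Suppose that some $\theta_0\in W$ has $|\theta_0^Tv|>8na$. Consider the three sets $(1-\lambda)W'+\lambda\theta_0$ with $\lambda=0,\frac1{4n},\frac1{2n}$. They lie in the convex set $W$. They are disjoint, since on each of them $\theta^Tv$ is within $a$ of $\lambda\theta_0^Tv$. As $(1-\lambda)^n\ge1-n\lambda$, their total volume is at least $\frac94\vol W'>\vol W$. This is impossible, so $h_{k,C}(v)\le8na$. Now (c) gives $|Av|^2\le16ns(\gamma t_k+|v|)^2$, and $\sqrt{16ns}=K2^{-j}$.
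\end{proof}

\begin{lemma}\label{lem:split}
Let $(C,A)$ be admissible at level $k$. There is a random partition of $C$ that separates any $x,y\in C$ with probability at most
\begin{equation}\label{eq:separation}
512\,n^{5/2}\,\bigl(w_k(x)+w_k(y)\bigr)\,|x-y|/t_k ,
\end{equation}
and whose parts $C'$ always have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|A(x-y)\|_\infty\le\beta t_k$ for all $x,y\in C'$.
\item $|f_\theta(x)-f_\theta(y)|\le t_k/4$ for all $x,y\in C'$ and $\theta\in N_k(C)$.
\item $N_{k+1}(C')\subseteq N_k(C)$, and $C'$ satisfies (a) at level $k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove the additive term from Lemma~\ref{lem:stable} by moving the points $Ax$ slightly. Write $w=w_k$. In the complete graph on $C$, give the edge $\{x,y\}$ the \emph{weight} $\max\{w(x),w(y)\}$ and the \emph{length} $\max\{w(x),w(y)\}\,|x-y|$. Let $\varrho$ be the shortest-path metric.

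Among the shortest paths from $x$ to $y$, take one with the fewest vertices. No interior vertex has a value of $w$ at least as large as those of both neighbors. Otherwise we could skip it, by the triangle inequality, without increasing the length. So along the path $w$ first decreases strictly and then, after at most one tie, increases strictly. It follows that each of the numbers $1,\frac12,\frac14,\dots$ is the weight of at most two edges, and the weights sum to at most $4$. Summing Lemma~\ref{lem:stable} over the edges gives
\begin{equation}\label{eq:chain}
|A(x-y)|\le4K\gamma t_k+K\varrho(x,y)\le\tfrac12\beta t_k+K\varrho(x,y).
\end{equation}
For $l\in[n]$ we apply McShane's formula and set $\xi_l(x)=\min_{y\in C}\bigl((Ay)_l+K\varrho(x,y)\bigr)$. By~\eqref{eq:chain} and the triangle inequality for $\varrho$,
\[
0\le(Ax)_l-\xi_l(x)\le\tfrac12\beta t_k,\qquad |\xi_l(x)-\xi_l(y)|\le K\varrho(x,y)\le K\bigl(w(x)+w(y)\bigr)|x-y| .
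\]

Draw $\sigma$ uniformly from $[0,1)$. Put two points in the same part if they agree in all the integers $\lfloor\sigma+2\xi_l(x)/(\beta t_k)\rfloor$, $l\in[n]$. Coordinate $l$ separates $x$ and $y$ with probability at most $2|\xi_l(x)-\xi_l(y)|/(\beta t_k)$. The union bound gives~\eqref{eq:separation}, because $2nK/\beta=512n^{5/2}$. Within a part each $\xi_l$ varies by less than $\beta t_k/2$, which gives (i). By (b) and (i),
\[
|\theta^T(x-y)|\le\|A^{-1}\theta\|_1\,\|A(x-y)\|_\infty\le2n\beta t_k\le t_k/4,
\]
which is (ii). Finally, let $x\in C'$. Then $N_{k+1}(C')\subseteq N(x,t_k/2)\subseteq N_k(C)$. Any $\theta\in N(x,t_{k+1}/2)$ also lies in $N_k(C)$, so (ii) gives $f_\theta(y)\le t_k/4+t_k/4=t_{k+1}$ for all $y\in C'$. This proves (iii).
\end{proof}

\subsection{The random hierarchy}

We build nested partitions of $X$ at the levels $0,\dots,L$. The only cell at level $0$ is $X$. It satisfies (a), since $N_0(X)=B$. Given a cell $C$ at a level $k<L$, we choose a matrix $A$ as described next. We then split $C$ by Lemma~\ref{lem:split}, using a fresh $\sigma$ at each level.

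Start with the matrix $Q$ left by the parent of $C$, or with the identity if $k=0$. Go through the nonzero vectors $v\in C-C$ in a fixed order. For each of them put
\[
\zeta=v\big/\sqrt{h_{k,C}(v)\,|v|},
\]
and replace $Q$ by $Q+\zeta\zeta^T$ if $\zeta^TQ^{-1}\zeta>1$. The denominator is positive because $t_kB\subseteq N_k(C)$. At the end set $A=Q^{-1/2}$.

We check that $(C,A)$ is admissible. Property (a) is inherited through Lemma~\ref{lem:split}(iii). An update changes $\mu=\zeta^TQ^{-1}\zeta$ to $\mu/(1+\mu)$, and later updates can only decrease it. So in the end $\zeta^TQ^{-1}\zeta\le1$ for every $v$. This is (c), with a factor $2$ to spare.

For (b), the Sherman--Morrison formula and Cauchy--Schwarz show that each update lowers $\tr Q^{-1}$ by
\[
\frac{|Q^{-1}\zeta|^2}{1+\mu}\ \ge\ \frac{\mu^2}{(1+\mu)|\zeta|^2}\ \ge\ \frac1{2|\zeta|^2}.
\]
The trace starts at $n$. Hence $\sum|\zeta|^{-2}\le2n$, where the sum runs over all updates made in $C$ and its ancestors. Now let $\theta\in N_k(C)$, and consider such an update, made in the cell $\tilde C$ at level $j$. By Lemma~\ref{lem:split}(iii) we have $\theta\in N_j(\tilde C)$, so $(\theta^T\zeta)^2\le h_{j,\tilde C}(v)/|v|=|\zeta|^{-2}$. Therefore
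\[
|A^{-1}\theta|^2=|\theta|^2+\sum(\theta^T\zeta)^2\le1+2n\le 3n,
\]
which gives (b).

Along a branch $C_0\supseteq\dots\supseteq C_L$ of the hierarchy, call the matrices $A_0,\dots,A_{L-1}$ and put $A_L=0$. Since $Q$ only grows and the square root is operator monotone, each $A_k-A_{k+1}$ is positive semidefinite. Its operator norm is thus at most its trace, and
\begin{equation}\label{eq:variation}
\sum_{k<L}\|A_k-A_{k+1}\|_{\rm op}\le\tr A_0\le n .
\end{equation}

\subsection{The factorization}

Fix an outcome of the hierarchy. We regard cells at different levels as different, and we fix a point in every cell as its center. For $x\in X$, let $C_k$, $c_k$ and $A_k$ be the cells, centers and matrices on the branch of $x$. For $k<L$ define
\[
a_k(x)=A_k(x-c_{k+1}),\qquad a_L(x)=0,\qquad b_k(x)=a_k(x)-a_{k+1}(x).
\]
Lemma~\ref{lem:split}(i) gives $\|b_k(x)\|_\infty\le2\beta t_k$.

\emph{The map $g$.} Every cell at the levels $1,\dots,L$ owns a block of $2n+1$ coordinates, and every point of $X$ owns one private coordinate. On the block of $C_{k+1}$ we set
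\[
g(x)=\Bigl(t_k,\ \ 2\sqrt n\,\bigl(2\beta t_k\mathbf 1+b_k(x)\bigr),\ \ 2\sqrt n\,\bigl(2\beta t_k\mathbf 1-b_k(x)\bigr)\Bigr).
\]
On the private coordinate of $x$ we set $g(x)=t_L$. All other entries of $g(x)$ are zero. The displayed entries are nonnegative and sum to $(1+\sqrt n/4)t_k\le2\sqrt n\,t_k$. Hence $\|g(x)\|_1\le4\sqrt n$.

\emph{The map $e$.} The sets $N_k(C_k)$ decrease along a branch and start with $B$. On the block of $C_{k+1}$ we set $e(\theta)=0$ if $\theta\in N_{k+1}(C_{k+1})$. Otherwise, let $j\le k$ be the last level with $\theta\in N_j(C_j)$, and set
\[
\eta=A_j^{-1}\theta,\qquad \alpha=\frac{f_\theta(c_{j+1})}{t_j+\dots+t_{L-1}},\qquad
e(\theta)=\Bigl(\alpha-2\beta\|\eta\|_1,\ \frac{\eta^+}{2\sqrt n},\ \frac{\eta^-}{2\sqrt n}\Bigr).
\]
This is well defined, as it involves only $C_{k+1}$ and its ancestors. We have $f_\theta(c_{j+1})\le t_j$. Some point of $C_{j+1}$ has slack above $t_j/2$, so $f_\theta(c_{j+1})\ge t_j/4$ by Lemma~\ref{lem:split}(ii). Thus $\frac18\le\alpha\le1$. By (b), $\|\eta\|_\infty\le2\sqrt n$ and $2\beta\|\eta\|_1\le\frac18$. So all entries lie in $[0,1]$. On the private coordinate of $x$ we set $e(\theta)=f_\theta(x)/t_L\in[0,1]$ if $\theta\in N_L(C_L)$, and $e(\theta)=0$ otherwise.

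\emph{Exactness.} Fix $x$ and $\theta$. If $\theta\in N_L(C_L)$, only the private coordinate contributes to $g(x)^Te(\theta)$, and it contributes $f_\theta(x)$. Otherwise only the blocks of $C_{j+1},\dots,C_L$ contribute, all with the same $j$, $\eta$ and $\alpha$. The block of $C_{k+1}$ contributes $\alpha t_k+\eta^Tb_k(x)$. The sum telescopes:
\[
g(x)^Te(\theta)=f_\theta(c_{j+1})+\eta^Ta_j(x)=f_\theta(c_{j+1})+\theta^T(x-c_{j+1})=f_\theta(x).
\]

\emph{Distances.} Let $x\ne y$, and let $m$ be the last level at which they share a cell. If $k+2\le m$, or if $m=L$, the two points use the same block at level $k+1$, and
\[
b_k(x)-b_k(y)=(A_k-A_{k+1})(x-y).
\]
By~\eqref{eq:variation}, these blocks contribute at most $4n^2|x-y|$ to $\|g(x)-g(y)\|_1$. If $m<L$, the remaining blocks have $k\ge m-1$, and the two points put a total mass of at most $16\sqrt n\,t_m$ on them. The private coordinates contribute $2t_L\le2|x-y|$. Therefore
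\[
\|g(x)-g(y)\|_1\le(4n^2+2)|x-y|+16\sqrt n\;t_m1_{\{m<L\}} .
\]
The bound~\eqref{eq:separation} holds whatever happened at the earlier levels, and the weights $w_k$ are not random. So Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:expected}
\mathbb E\bigl[t_m1_{\{m<L\}}\bigr]\le512\,n^{5/2}\sum_k\bigl(w_k(x)+w_k(y)\bigr)|x-y|=O(n^{7/2}\log2n)\,|x-y| .
\end{equation}

The hierarchy has finitely many outcomes. Concatenate their maps $e$, and concatenate their maps $g$ weighted by the probabilities of the outcomes. This preserves exactness and the bound on $\|g(x)\|_1$, and it replaces $\|g(x)-g(y)\|_1$ by its expectation $O(n^4\log2n)|x-y|$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Coordinates.} The entries of every row of the table sum to $I$. So the affine hull of the rows has dimension $n=r-1$. We identify it with $\R^n$. User $u$ becomes a point $x_u$, and $P_{uiz}=\theta_{iz}^Tx_u+\mathrm{const}_{iz}$. The formula
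\[
\|v\|_P=\max_i\tfrac12\sum_z|\theta_{iz}^Tv|
\]
defines a norm with $d(u,v)=\|x_u-x_v\|_P$. By John's theorem we can choose the coordinates so that
\begin{equation}\label{eq:john}
\|v\|_P\le|v|\le\sqrt n\,\|v\|_P .
\end{equation}
If $G$ is a standard Gaussian vector, then for every item
\[
\sum_z|\theta_{iz}|=\sqrt{\pi/2}\ \mathbb E\sum_z|\theta_{iz}^TG|\le\sqrt{2\pi}\ \mathbb E|G|\le\sqrt{2\pi n}\le\Lambda:=3\sqrt n .
\]

\emph{A model for a small group.} Let $\varepsilon=1/(12n)$, and consider a group of users whose points have diameter at most $\varepsilon$. Apply Theorem~\ref{thm:slack} to their points $x_u/\varepsilon$, write $g_u=g(x_u/\varepsilon)$, and add one coordinate:
\[
\vec p_u=\bigl(\Lambda\varepsilon g_u,\ 1-\Lambda\varepsilon\|g_u\|_1\bigr),\qquad
\vec E'_{iz}=\frac{|\theta_{iz}|}{\Lambda}\Bigl(e\bigl(\theta_{iz}/|\theta_{iz}|\bigr),\ 0\Bigr),
\]
with $\vec E'_{iz}=0$ if $\theta_{iz}=0$. Since $\Lambda\varepsilon\cdot4\sqrt n=1$, each $\vec p_u$ is a distribution. Let $m_{iz}\ge0$ be the minimum of $P_{uiz}$ over the group. Then $\vec p_u^{\,T}\vec E'_{iz}=P_{uiz}-m_{iz}$.

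The remainder $\vec R_i=\mathbf 1-\sum_z\vec E'_{iz}$ is nonnegative, and $\vec p_u^{\,T}\vec R_i=\sum_zm_{iz}=:m_i$ for every user in the group. Choose a distribution $(\pi_{iz})_z$ with $\pi_{iz}m_i=m_{iz}$. The vectors $\vec E_{iz}=\vec E'_{iz}+\pi_{iz}\vec R_i$ complete an NNM for the group, and
\[
\delta(\vec p_u,\vec p_v)\le\Lambda\varepsilon\|g_u-g_v\|_1=O(n^{9/2}\log2n)\,|x_u-x_v| .
\]

\emph{A model for all users.} Cut $\R^n$ into a grid of cubes with side $\varepsilon/\sqrt n$, shifted along $\mathbf 1$ by a uniformly random fraction of the side. Give the users in each cube the model just described, using disjoint sets of stereotypes for different cubes. The grid separates $u$ and $v$ with probability at most $\sqrt n\,\|x_u-x_v\|_1/\varepsilon\le12n^2|x_u-x_v|$. Mixing over the finitely many possible partitions of the users, and using~\eqref{eq:john}, we obtain
\[
\delta(\vec p_u,\vec p_v)=O(n^{9/2}\log2n)\,|x_u-x_v|=O(r^5\log r)\,d(u,v).
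\]

\emph{Dimension.} Assign to stereotype $j$ the vector of all numbers $(\vec p_u)_j(\vec E_{iz})_j$ and $|(\vec p_u)_j-(\vec p_v)_j|$. By Carath\'eodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $UIZ+U^2$ of them. Keep those stereotypes, and multiply the entries $(\vec p_u)_j$ by the coefficients. Predictions and distances do not change. Summing the predictions over $z$ shows that the new $\vec p_u$ are still distributions. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Many ratings.} Let $Z=\lfloor r/2\rfloor$ and $U=2Z$, so that the rank is at most $r$. There is one item for every map $\varphi:[U]\to[Z]$, and user $u$ rates it uniformly at random from $[Z]\setminus\{\varphi(u)\}$. Then $d(u,v)\le1/(Z-1)$ for all $u,v$. Any $Z$ users are mapped onto $[Z]$ by some $\varphi$. By exclusion, each stereotype is therefore used by at most $Z-1$ users, and
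\[
\sum_{v\ne1}\bigl(1-\delta(\vec p_1,\vec p_v)\bigr)=\sum_j\sum_{v\ne1}\min\{(\vec p_1)_j,(\vec p_v)_j\}\le Z-2 .
\]
One of the $2Z-1$ terms on the left is below $1/2$. So the distortion is at least $(Z-1)/2\ge(r-3)/4$.

\emph{Two ratings.} Let $n=r-1$ and $m=\lfloor\sqrt n\rfloor$. The users are the points $x\in\{0,\dots,m\}^n$, and $x$ likes item $i\in[n]$ with probability $x_i/m$. This table has rank $r$.

Let $T_1$ be the symmetric transition matrix of the walk on $\{0,\dots,m\}$ that tries a random step $\pm1$ and stays put if the step is blocked. Put $\omega=\pi/(2m+1)$. After deleting row and column $m$, the matrix $T_1$ has the positive eigenvector $\bigl(\cos(\omega(l+\frac12))\bigr)_{0\le l<m}$ with eigenvalue $\cos\omega$. Its norm is therefore $\cos\omega$. By symmetry the same holds if we delete row and column $0$.

Let $T=T_1^{\otimes n}$ and fix a stereotype $j$. By exclusion, for each $i$ the users of $j$ avoid the face $x_i=0$ or the face $x_i=m$. Hence
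\[
\sum_{x,y}T_{xy}\min\{(\vec p_x)_j,(\vec p_y)_j\}\le\sum_{x,y}T_{xy}\sqrt{(\vec p_x)_j(\vec p_y)_j}\le(\cos\omega)^n\sum_x(\vec p_x)_j .
\]
Here $(\cos\omega)^n\le e^{-n\omega^2/2}\le e^{-\pi^2/18}<0.6$. Summing over $j$, we find a pair with $T_{xy}>0$ and $\delta(\vec p_x,\vec p_y)>0.4$. This pair has $d(x,y)\le1/m$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

(i) Merge users with equal rows, so that $d$ is a metric. By~\cite{frt} there is a random ultrametric $d'\ge d$, with finitely many outcomes, such that $\mathbb E\,d'(u,v)=O(\log U)\,d(u,v)$ for all $u,v$. By mixing, it suffices to find for a fixed $d'$ an NNM with $\delta(\vec p_u,\vec p_v)\le Zd'(u,v)$.

The balls of $d'$ form a tree whose leaves are the users. These balls are our stereotypes. Put $H(C)=\min\{1,Z\operatorname{diam}_{d'}C\}$, and let $C^\uparrow$ be the parent of $C$. The root gets a formal parent with $H=1$. User $u$ gives weight $H(C^\uparrow)-H(C)$ to every ball $C\ni u$. These weights sum to $1$. If $C$ is the smallest ball containing $u$ and $v$, then $\delta(\vec p_u,\vec p_v)=H(C)\le Zd'(u,v)$.

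The items are treated as in~\cite{csb}. Fix $i$. The nonnegative vector $\ell(C)=(\min_{u\in C}P_{uiz})_z$ has mass at least $1-H(C)$, and it grows as we descend the tree. Starting from $0$ at the formal parent, we can thus choose vectors $s(C)$ of mass exactly $1-H(C)$ with $s(C^\uparrow)\le s(C)\le\ell(C)$. Stereotype $C$ rates $i$ with probabilities proportional to $s(C)-s(C^\uparrow)$, or arbitrarily if this vector is zero. The prediction for $u$ telescopes to $s(\{u\})=\vec P_{ui}$.

(ii) We may assume that $U$ is large and, by duplicating a user, that it is even. Let the users be the vertices of a $3$-regular expander, in which every set $S$ of at most $U/2$ vertices has at least $c|S|$ boundary edges for an absolute $c>0$. Put $R=\lfloor\frac18\log_3U\rfloor$. There is one item for every sequence $u_1,\dots,u_Z$ of vertices at pairwise graph distance at least $2R$. User $u$ gives it the rating $z<Z$ with probability
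\[
\frac{\min\{\operatorname{dist}(u,u_z),R\}}{R(Z-1)},
\]
and the rating $Z$ otherwise. Along an edge at most one of the displayed probabilities changes. So adjacent users have $d\le1/(R(Z-1))$.

For each $z\in[Z]$, user $u_z$ never gives rating $z$. By exclusion, the users of one stereotype include no such sequence. They are therefore covered by $Z-1$ balls of radius $2R-1$, and their number is at most $Z3^{2R}\le U^{3/4}\le U/2$. Applying expansion to the level sets of $u\mapsto(\vec p_u)_j$ gives
\[
\sum_{\text{edges }uv}|(\vec p_u)_j-(\vec p_v)_j|\ge c\sum_u(\vec p_u)_j .
\]
Summing over $j$, we see that one of the $3U/2$ edges has $\delta\ge c/3$. The distortion is at least $cR(Z-1)/3$.

(iii) The users are the multiples of $2^{-L}$ in $[0,1]$. One item is liked by $x$ with probability $x$. For every dyadic interval $[a,b]\subseteq[0,1]$ of length at least $2^{1-L}$ there is a further item, liked with probability $\max\{0,\min\{x-a,b-x\}\}$. Then $d(x,y)=|x-y|$.

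Say that a stereotype \emph{serves} $[a,b]$ if it is used by the midpoint but by neither endpoint. Only such stereotypes can make the midpoint like the item of $[a,b]$. So the midpoint gives them a total weight of at least $(b-a)/2$. Summed over all intervals, this is $L/2$.

Fix a stereotype $j$. For two different dyadic intervals, the midpoint of one that is at least as long as the other is not in the interior of the other. Hence the midpoints of the intervals served by $j$ lie in different runs of positive values of $x\mapsto(\vec p_x)_j$, and each of these runs has a zero on both sides. The variation of this function is thus at least twice the sum of its values at those midpoints. Summing over $j$ gives $\sum\delta(\vec p_x,\vec p_y)\ge L/2$ over consecutive users $x,y$, whereas $\sum d(x,y)=1$. \qed

\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

The case $r=1$ is trivial. Otherwise we follow appendices~\ref{app:slack} and~\ref{app:main} with four changes.

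\emph{Coordinates.} The unit ball of $\|\cdot\|_P$ is a centrally symmetric rational polytope with a polynomial-time separation oracle. The ellipsoid method approximates such a body by an ellipsoid within a factor $O(n)$~\cite[section~4.6]{gls}. This gives rational coordinates in which~\eqref{eq:john} holds with $O(n)$ in place of $\sqrt n$, and the distortion becomes $O(r^{11/2}\log r)=O(r^6)$. We append zero coordinates until $n$ is a square, so that all constants are rational. The number $L$ of levels is polynomial in the input length.

\emph{Weights.} We need polynomially many volumes $V_j(x,t)$, all with $j\le L$. The bodies lie between $4^{-j}B$ and $2B$ and have polynomial-time weak membership oracles. The algorithm of Dyer, Frieze and Kannan~\cite{dfk} estimates all these volumes within $1\%$, in polynomial time and with probability at least $0.99$. We treat a point as stable if the estimated ratio is at least $0.78$. Such a point is stable, as Lemma~\ref{lem:stable} requires. For the other points the true ratio is below $4/5$. This suffices for Lemma~\ref{lem:budget}, since $\log_2(5/4)>1/4$.

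\emph{Rounding.} In the updates of $Q$ we use $\zeta\zeta^T=vv^T/\lambda$ with a rational $\lambda$ between $h_{k,C}(v)|v|$ and $\frac32h_{k,C}(v)|v|$. We find $\lambda$ by convex optimization over $N_k(C)$, which lies between $t_kB$ and $B$. The inequality $(\theta^T\zeta)^2\le|\zeta|^{-2}$ remains true, and (c) holds with $3/2$ in place of $2$. The eigenvalues of $Q$ lie in $[1,1+LU^22^L]$. We can therefore round $Q^{-1/2}$ to a symmetric matrix $A$ with polynomially many bits, such that (b) and (c) hold and~\eqref{eq:variation} holds with $2n$ in place of $n$. The Euclidean lengths in the definition of $\varrho$, and the lengths $|\theta_{iz}|$ in the definition of $\vec E'_{iz}$, are rounded up by at most $10\%$. This keeps~\eqref{eq:chain}, multiplies~\eqref{eq:separation} by at most $1.1$, and respects $\Lambda$ because $1.1\sqrt{2\pi}<3$. Exactness of the model is an algebraic identity that is unaffected by these roundings.

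\emph{Mixing.} The shifted grid of appendix~\ref{app:main} produces at most $nU+1$ partitions. In the hierarchy we use one $\sigma$ for all cells of a level. A partial hierarchy then has at most $nU+1$ continuations to the next level, with rational probabilities that we can compute. After each level we apply Carath\'eodory's theorem and pass to a distribution on at most $U^2$ partial hierarchies. We do so without changing, for any pair of points, the expectation of the variable that equals $t_m$ if the pair is already separated and $0$ otherwise. Since~\eqref{eq:separation} holds for every partial hierarchy, \eqref{eq:expected} survives. The new probabilities are a basic solution of a linear system whose matrix has entries in $\{0,t_0,\dots,t_L\}$. So their common denominator gains only polynomially many bits per level. The resulting model has polynomial size and is computed in polynomial time. \qed

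\section{Proof of Corollary~\ref{cor:infinite}}\label{app:infinite}

Finitely many points of $S$ and finitely many maps $F_i$ form a table of rank at most $n+1$. (We pad the outcome sets with ratings of probability zero. No used stereotype gives these ratings, and we delete the unused stereotypes.) Theorem~\ref{thm:main} provides an NNM for this table that obeys the claimed bound.

Choose an ultrafilter on the finite tables that contains, for each table, the set of all larger ones. An ultraproduct of $L_1$ spaces is isometric, as a Banach lattice, to an $L_1$ space~\cite{heinrich}. In the ultraproduct of the spaces $\ell_1^D$, the user vectors define nonnegative elements $p_x$ of norm one that obey the claimed bound. The item vectors define positive functionals. For each $i$ they sum to the integral, and they take the values $F_i(x)_z$ at $p_x$.

The supremum in the corollary is a seminorm of $x-y$ on the finite-dimensional span of $S-S$. So the family $(p_x)$ is separable, and it is supported on a $\sigma$-finite part of the measure space. On that part the functionals are given by nonnegative functions $E_{iz}$, which sum to $1$ after a change on a null set. \qed

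\end{document}
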